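# Recursive U-quantiles with no loss of asymptotic efficiency

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Asymptotic efficiency, control variates, finite memory, on-line estimation, stochastic approximation, U-statistics.

*MSC 2020 subject classifications.* Primary 62L20; secondary 62G20, 62L12.

## Abstract

Let $\theta$ be a quantile of the distribution $H$ of $h(X_1,\ldots,X_m)$, where $m\ge2$ and the $X_i$ are i.i.d. The recursive estimator of Hössjer (1997) evaluates $h$ a fixed number $\gamma$ of times per observation. Its asymptotic variance exceeds that of the off-line U-quantile by a multiple of $1/\gamma$. We construct an on-line estimator that differs from the U-quantile by $o_P(n^{-1/2})$, for each fixed kernel and distribution such that $H$ has a positive derivative at $\theta$. It makes at most one kernel evaluation per observation, and almost surely $o(n)$ in total. It needs a bounded number of other operations per observation, where locating a point in a finite partition counts as one operation. It stores $m$ observations, a fixed number of real numbers, and a number of bits that may grow arbitrarily slowly. If $h$ is accessible only through evaluations, no prescribed budget of order $o(n)$ suffices for all kernels. Within a class of finite-state scores, the number of bits cannot be kept bounded.

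## 1 Introduction

Let $X_1,X_2,\ldots$ be independent random elements of a measurable space $\mathcal X$, each with distribution $F$. Fix $m\ge2$, a measurable kernel $h:\mathcal X^m\to\mathbb R$ and a level $0<p<1$. Write $Z=(X_1,\ldots,X_m)$, $\chi_t(z)=1\{h(z)\le t\}$ and $H(t)=E\chi_t(Z)$. The parameter of interest is
$$\theta=\inf\{t:H(t)>p\}.$$
For a function $u$ on $\mathcal X^m$, let $U_n(u)$ be the average of $u(X_{i_1},\ldots,X_{i_m})$ over all ordered tuples of distinct indices in $\{1,\ldots,n\}$. The U-quantile is
$$\tilde\theta_n=\inf\{t:U_n(\chi_t)>p\}.$$
Examples include the location estimator of Hodges and Lehmann (1963), the Theil–Sen slope (Sen, 1968) and the pairwise-distance scale estimator of Rousseeuw and Croux (1993).

For ordinary quantiles, recursions of Robbins–Monro type attain the asymptotic variance of the sample quantile without storing the sample (Tierney, 1983; Holst, 1987). Hössjer (1997) extended this approach to $m\ge2$, using $\gamma$ tuples of recent observations at each step. He assumed that $H$ has a Hölder continuous density near $\theta$, positive at $\theta$, and that $H$ is globally Hölder continuous of order above $1/2$. His Theorem 2 gives a normal limit with variance
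$$\sigma^2+\kappa/\gamma, \tag{1.1}$$
where $\sigma^2$ is the asymptotic variance of $\tilde\theta_n$. The constant $\kappa$ is positive for every symmetric kernel. The gap then closes only as $\gamma\to\infty$, with unbounded work per step and unboundedly many stored observations.

A loss of the same kind occurs in the sliding-window recursion of Godichon-Baggioni and Sallé (2026) for simplex medians. Exact on-line algorithms exist for special kernels, but they retain all the observations on which the estimate is based (Nunkesser, 2026). The closest result on efficiency is that of Kong and Zheng (2021). By grouping similar observations, they obtain asymptotically efficient incomplete U-statistics with $O(n)$ terms, and with fewer under smoothness conditions. Their method estimates a mean and works off-line, since it begins by sorting or clustering the whole sample.

We remove the term $\kappa/\gamma$ while keeping the work per step bounded, and we drop both Hölder conditions. The estimator replaces $\chi_t$ by a table that is constant on products of cells. The complete U-statistic of the table is computed from cell counts, and a few evaluations of $h$ correct its bias.

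Several ingredients come from earlier work. Grouping by value is the idea of Kong and Zheng, and Xiao (2017) used cell counts to approximate rank correlations on-line. The bias correction is the difference estimator of survey sampling (Cassel, Särndal and Wretman, 1976), which Wang et al. (2026) apply to U-statistics with predicted labels. Estimating the gain of a Robbins–Monro recursion goes back to Venter (1967). Our contribution is to show that the table can be learned, checked and used on-line with the stated resources, and that the resulting recursion is equivalent to $\tilde\theta_n$ whenever $H'(\theta)>0$.

To define the estimator, choose finite measurable partitions $\mathcal P_k$ of $\mathcal X$ with $K_k$ cells, and integers $G_k\ge L_k\ge K_k^m$. A *box* is a product of $m$ cells. Divide the stream into consecutive blocks of lengths
$$B_k=m(3L_k+G_k),$$
and put $n_0=0$ and $n_k=B_1+\cdots+B_k$. Each block is read as a sequence of disjoint $m$-tuples. Given a real number $t$, block $k$ yields a score $W_k(t)$ in four steps. We suppress the index $k$ in describing them.

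**(S1) Training.** Start with a table $T$ that has the value zero on every box. For each of the first $L$ tuples $z$, overwrite the entry of the box containing $z$ with $\chi_t(z)$. Regard the final table as a function $T:\mathcal X^m\to\{0,1\}$.

**(S2) Testing.** Let $J$ be the number of the next $L$ tuples on which $T$ and $\chi_t$ differ. Put
$$\hat\epsilon=\frac{J+1}{L+1},\qquad A=\big\lceil G\hat\epsilon^{1/2}\big\rceil\in\{1,\ldots,G\}.$$

**(S3) Counting.** Among the next $N=mG$ observations, count the number $N_c$ in each cell $c$. Let $D$ be the average of $\chi_t-T$ over the first $A$ of these $G$ tuples.

**(S4) Closing.** Discard the last $mL$ observations. While they arrive, compute, one box per observation,
$$U=\frac{1}{N(N-1)\cdots(N-m+1)}\sum_{c_1,\ldots,c_m}T(c_1\times\cdots\times c_m)\prod_{j=1}^m\big(N_{c_j}-\#\{i<j:c_i=c_j\}\big).$$
Clear each table entry after use, and then clear the counts, one per observation. There is time for this because $mL\ge K^m+K$. The score is
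$$W_k(t)=p-U-D. \tag{1.2}$$

The product in (S4) counts the tuples of distinct observations that fall in a box. Thus $U$ is the complete U-statistic of $T$ on the observations of (S3).

Starting from any real number $t_0$, define
$$t_k=t_{k-1}+\frac{B_k}{n_kb_{k-1}}W_k(t_{k-1}),\qquad \hat\theta_n=t_k\quad\text{for }n_k\le n<n_{k+1}. \tag{1.3}$$
The number $b_k$ estimates $H'(\theta)$. Let $V_k$ be the value of $h$ on the first tuple of block $k$, which is available from (S1). With any real $\tau_0$ and with $f_0=1$, put
$$\tau_k=\tau_{k-1}+k^{-3/4}\big(p-1\{V_k\le\tau_{k-1}\}\big), \tag{1.4}$$
$$f_k=f_{k-1}+\frac1k\Big(\tfrac12k^{1/5}\,1\{-k^{-1/5}<V_k-\tau_{k-1}\le k^{-1/5}\}-f_{k-1}\Big), \tag{1.5}$$
and $b_k=\max\{f_k,1/\log(k+2)\}$. The density estimate is centred at the separate sequence $\tau_k$, so its consistency can be proved before anything is known about $t_k$.

Section 2 recalls the off-line theory and explains the loss in (1.1). Section 3 contains the main result, Theorem 2, followed by a corollary on sequential inference and two lower bounds. The proofs are in Sections 4 and 5.

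## 2 Asymptotic results for complete and incomplete U-quantiles

Write $Pu=\int u\,dF^m$, and let $\|\cdot\|$ be the norm of $L^2(F)$ or $L^2(F^m)$. Put
$$\Pi u(x)=\sum_{j=1}^m\big\{E(u(Z)\mid X_j=x)-Pu\big\}.$$
For $|u|\le1$ and $n\ge m$, the Hoeffding decomposition (Lee, 1990, Chapter 1) gives
$$U_n(u)=Pu+\frac1n\sum_{i=1}^n\Pi u(X_i)+R_n(u),\qquad ER_n(u)^2\le\frac{C}{n^2},\qquad\|\Pi u\|^2\le m\|u\|^2, \tag{2.1}$$
where $C$ depends only on $m$. When $f=H'(\theta)$ exists and is positive, define
$$\phi=-\Pi\chi_\theta,\qquad S_n=\sum_{i=1}^n\phi(X_i),\qquad\sigma^2=\|\phi\|^2/f^2.$$
The following expansion is known (cf. Serfling, 1984). We recall its proof, which uses the method of Ghosh (1971).

**Theorem 1.** *If $H$ has a positive derivative $f$ at $\theta$, then $\tilde\theta_n-\theta=S_n/(nf)+o_P(n^{-1/2})$.*

*Proof.* Fix $x$ and let $t=\theta+x/\sqrt n$. Since $\|\chi_t-\chi_\theta\|^2=|H(t)-p|\to0$, (2.1) yields
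$$\sqrt n\,(U_n(\chi_t)-p)=fx-S_n/\sqrt n+o_P(1).$$
If the left side is positive, then $\tilde\theta_n\le t$; otherwise $\tilde\theta_n\ge t$. Apply this on a fine finite grid of values $x$ and use the tightness of $S_n/\sqrt n$. □

In this notation, the constant in (1.1) is
$$\kappa=f^{-2}\Big\{p(1-p)-\sum_{j=1}^m\operatorname{Var}E(\chi_\theta(Z)\mid X_j)\Big\}.$$
Suppose that $h$ is symmetric. If $\kappa$ were zero, the indicator $\chi_\theta(Z)$ would be a sum of $m$ nondegenerate i.i.d. variables. Such a sum takes at least three values, so $\kappa>0$. For example, for the Hodges–Lehmann estimator at a continuous symmetric $F$, the relative efficiency implied by (1.1) is $4\gamma/(4\gamma+1)$.

For symmetric $h$, a different fixed design does not help. The average of $\chi_\theta/f$ over any $\gamma n$ prescribed tuples has variance at least $(\sigma^2+\kappa/\gamma)/n$ (cf. Lee, 1990, Chapter 4). Indeed, its linear part has least variance when all indices occur equally often, and the higher-order parts of different tuples have nonnegative covariances. The score (1.2) is not subject to this bound, because it also uses the cells in which the observations lie.

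## 3 Efficient on-line estimation

The score $W_k(t)$ has mean $p-H(t)$ whatever the quality of the table. When $t$ is near $\theta$ and the table is accurate, $D$ has small variance and the fluctuation of $-U$ is close to the block average of $\phi$. One therefore expects (1.3) to have the expansion of Theorem 1. We prove this under the following conditions.

**(A)** $H$ has a positive derivative $f$ at $\theta$.

**(B)** Each $\mathcal P_{k+1}$ refines or equals $\mathcal P_k$, and $h$ is $\mathcal A^{\otimes m}$-measurable, where $\mathcal A=\sigma(\bigcup_k\mathcal P_k)$.

**(C)** $K_k^m/L_k\to0$, $L_k/G_k\to0$ and $B_k=O(k^{1/4})$.

Only (A) restricts $h$ and $F$. Every measurable kernel is $\mathcal A^{\otimes m}$-measurable for some countably generated $\mathcal A$, so partitions satisfying (B) exist. On $\mathbb R^d$, one sequence serves for all Borel kernels: map each coordinate homeomorphically onto $(0,1)$ and use dyadic grids. Conditions (A) and (B) force $K_k\to\infty$, since otherwise $h$ would take finitely many values. Hence (C) holds with
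$$L_k=K_k^{m+1},\qquad G_k=K_k^{m+2}, \tag{3.1}$$
provided each partition is repeated for sufficiently many blocks.

We regard the tuning sequences as given. An *operation* is an arithmetic operation, comparison, rounding, power, logarithm or table access, or the determination of the cell of one observation. For the grids above, the last of these takes $O(d)$ elementary steps. Let $Q_n$ be the number of evaluations of $h$ made up to time $n$.

**Theorem 2.** *Assume (A)–(C).*

*(i) The remainder $r_n=n(\hat\theta_n-\theta)-S_n/f$ satisfies*
$$\max_{i\le n}|r_i|=o_P(\sqrt n),\qquad r_n=o\big(\sqrt{n\log\log n}\big)\quad\text{a.s.}$$
*In particular,*
$$\sqrt n(\hat\theta_n-\tilde\theta_n)\xrightarrow{P}0,\qquad\sqrt n(\hat\theta_n-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2).$$

*(ii) Each observation requires at most one evaluation of $h$, and a number of operations bounded in terms of $m$. Moreover, $Q_n\le n/m$ for all $n$, and $Q_n/n\to0$ a.s.*

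*(iii) During block $k$, the procedure stores at most the latest $m$ observations, a fixed number of real numbers, and $O(K_k^m+K_k\log B_k)$ further bits.*

Let $\lambda(n)\uparrow\infty$ be arbitrary. The block in progress at time $n$ has index at most $n$. With (3.1) and sufficiently slow refinement, the number of bits in (iii) is therefore $O(\lambda(n))$. In particular, it can be made negligible compared with the $\log_2n$ bits that hold $n$ itself.

The theorem is a limit statement for fixed $h$ and $F$. It asserts no uniformity over them, and the limit may be approached slowly if the refinement is slow or the dimension is large.

The variance can be estimated with one more stored number. Put $\hat\sigma_n^2=1$ for $n<n_1$, and
$$\hat\sigma_n^2=\frac1{kb_k^2}\sum_{j=1}^kB_jW_j(t_{j-1})^2,\qquad n_k\le n<n_{k+1},\ k\ge1.$$
This gives fixed-width intervals of the type of Chow and Robbins (1965), which Choudhury and Serfling (1988) studied for off-line U-quantiles.

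**Corollary 1.** *Assume (A)–(C) and $\sigma>0$.*

*(i) The process $\lfloor ns\rfloor(\hat\theta_{\lfloor ns\rfloor}-\theta)/(\sigma\sqrt n)$, $0\le s\le1$, converges weakly to standard Brownian motion. For either sign, $\limsup_n\pm\sqrt n(\hat\theta_n-\theta)/\sqrt{2\log\log n}=\sigma$ a.s.*

*(ii) $\hat\sigma_n^2\to\sigma^2$ a.s.*

*(iii) Let $0<\alpha<1$, let $z$ be the standard normal $(1-\alpha/2)$-quantile, and put $\nu(d)=\min\{n\ge1:nd^2\ge z^2(\hat\sigma_n^2+1/n)\}$. As $d\downarrow0$, we have $d^2\nu(d)\to z^2\sigma^2$ a.s. and $P(|\hat\theta_{\nu(d)}-\theta|\le d)\to1-\alpha$.*

We next ask whether the resources in Theorem 2 can be reduced. The first answer is that no rate valid for all kernels can be attached to $Q_n/n\to0$, even for off-line estimators.

**Theorem 3.** *Let $F$ be uniform on $[0,1]$, and let $q_n=o(n)$ be nonrandom. Let $\theta_n^*$ be any possibly randomized estimators that may use $F$ and $X_1,\ldots,X_n$ freely, but have access to $h$ only through $Q_n^*$ evaluations at adaptively chosen points. Then there is a bounded symmetric Borel kernel, for which $H$ has a density bounded by one and equal to one near $\theta$, such that for every $x>0$,*
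$$\liminf_{n\to\infty}P\big(Q_n^*\le q_n,\ \sqrt n\,|\theta_n^*-\theta|\le x\big)=0.$$

A single real number can encode arbitrarily many bits, so a lower bound on memory needs a restricted model. Ours concerns the score that drives the recursion, with its argument held at $\theta$. It is not a statement about all algorithms.

Put $Y_i=(X_{i-w+1},\ldots,X_i)$, where $X_i$ is a fixed point for $i\le0$. A *score with window $w$ and $s$ states* is a sequence
$$\psi_i=\Psi_i(\omega_{i-1},Y_i),\qquad\omega_i=\Phi_i(\omega_{i-1},Y_i)\in\{1,\ldots,s\},\qquad\omega_0=1.$$
Here $\Phi_i$ and $\Psi_i$ are measurable, each $\Psi_i$ is bounded, and the same maps are used for all distributions with the given $\theta$.

Hössjer's scores have a fixed window and one state. Our score takes the value $B_kW_k(\theta)$ at time $n_k$ and zero at other times. It has window $m$ and a slowly growing number of states, and Lemma 2 below shows that it satisfies
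$$\operatorname{Var}\sum_{i=1}^n\big(\psi_i-\phi(X_i)\big)=o(n). \tag{3.2}$$
With a bounded number of states, (3.2) cannot hold for all $F$, even up to a scale factor.

**Theorem 4.** *Let $h(x_1,x_2)=(x_1+x_2)/2$ and $p=1/2$. For $j=1,\ldots,s+1$, let $F_j=N(0,j)$, so that $\theta=0$ and $\phi$ equals $\phi_j=2F_j-1$. For every score with window $w$ and $s$ states, and all nonzero constants $c_1,\ldots,c_{s+1}$,*
$$\liminf_{n\to\infty}\ \max_j\ \frac1n\operatorname{Var}_{F_j}\sum_{i=1}^n\big(\psi_i-c_j\phi_j(X_i)\big)>0.$$

## 4 Proof of Theorem 2

Conditions (A)–(C) are assumed in this section. The letter $C$ denotes finite constants that do not depend on $k$ or $t$. By (A), $H(\theta)=p$, and $H(t)-p$ has the sign of $t-\theta$ and is bounded away from zero outside each neighbourhood of $\theta$.

We repeatedly use the fact that a square-integrable martingale converges a.s. on the event where the conditional variances of its increments have a finite sum (Hall and Heyde, 1980, Chapter 2).

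Let $E_ku$ be the conditional expectation of $u$ under $F^m$ given the boxes of $\mathcal P_k$. Put
$$a_k=\|\chi_\theta-E_k\chi_\theta\|^2,\qquad\delta_k(t)=\big(|H(t)-p|+a_k+K_k^m/L_k\big)^{1/2}+L_k/G_k.$$
By (B) and martingale convergence, $a_k\to0$. Thus $\delta_k(t)\le3$, and $\delta_k(t)\to0$ as $k\to\infty$ and $t\to\theta$. The first two lemmas concern a single block and a nonrandom $t$.

**Lemma 1.** *The error $\epsilon=\|T-\chi_t\|^2$ of the table in (S1) satisfies*
$$E\epsilon\le4|H(t)-p|+4a_k+K_k^m/L_k.$$

*Proof.* Consider a box of probability $\pi>0$ on which $E_k\chi_t=y$. It receives no training tuple with probability $(1-\pi)^L$. Given that it receives at least one, its entry is Bernoulli with mean $y$. Its contribution to $E\epsilon$ is therefore at most
$$2\pi y(1-y)+\pi(1-\pi)^L\le2\pi y(1-y)+1/L.$$
Summing over the boxes gives $E\epsilon\le2\|\chi_t-E_k\chi_t\|^2+K^m/L$. Since $E_k$ is an orthogonal projection,
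$$\|\chi_t-E_k\chi_t\|^2\le\|\chi_t-E_k\chi_\theta\|^2\le2|H(t)-p|+2a_k.\qquad\square$$

**Lemma 2.** *Let $s_k=S_{n_k}-S_{n_{k-1}}$ and*
$$\xi_k(t)=B_k\{W_k(t)-p+H(t)\}-s_k.$$
*Let $w_k(t)=2L_k+A$ be the number of kernel evaluations in the block. Then $|W_k(t)|\le2$ and*
$$E\xi_k(t)=0,\qquad E\xi_k(t)^2\le CB_k\delta_k(t),\qquad Ew_k(t)\le CB_k\delta_k(t).$$

*Proof.* The bound on $W_k(t)$ holds because $0\le U\le1$ and $|D|\le1$. Given the observations of (S1) and (S2), both $T$ and $A$ are fixed, and the observations of (S3) are i.i.d. with law $F$. The conditional means of $U$ and $D$ are then $PT$ and $P(\chi_t-T)$. Their sum is $H(t)$, so $E\xi_k(t)=0$.

Write $\sum'$ for summation over the observations of (S3). Apply (2.1) conditionally to $U$, and note that $-\Pi T=\phi+\Pi(\chi_\theta-T)$. This gives
$$\frac{\xi_k(t)}B=\Big\{\frac1N{\sum}'\phi(X_i)-\frac{s_k}B\Big\}+\frac1N{\sum}'\Pi(\chi_\theta-T)(X_i)-R_N(T)-\{D-P(\chi_t-T)\}.$$
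The four terms have second moments at most
$$\|\phi\|^2\Big(\frac1N-\frac1B\Big),\qquad\frac mN\big(|H(t)-p|+E\epsilon\big),\qquad\frac C{N^2},\qquad E\frac\epsilon A, \tag{4.1}$$
respectively. For the second bound we used that $\chi_\theta$, $\chi_t$ and $T$ are indicators.

Given $T$, the count $J$ is binomial with parameters $L$ and $\epsilon$. For $\epsilon>0$, it follows that
$$E(\hat\epsilon^{-1}\mid T)=\frac{1-(1-\epsilon)^{L+1}}{\epsilon}\le\frac1\epsilon.$$
Two applications of Jensen's inequality now yield
$$E\frac\epsilon A\le\frac1GE\big(\epsilon\,\hat\epsilon^{-1/2}\big)\le\frac1GE\epsilon^{1/2}\le\frac1G(E\epsilon)^{1/2}.$$
We also have $B\le4N$, $B/N-1=3L/G$, $1/N\le L/G$ and $0\le\epsilon\le1$. By Lemma 1, each quantity in (4.1) is therefore at most $C\delta_k(t)/B$. This proves the bound on $E\xi_k(t)^2$.

Finally, $E\hat\epsilon\le E\epsilon+1/L$, so
$$Ew_k(t)\le2L+1+G(E\epsilon+1/L)^{1/2}\le CB\delta_k(t).\qquad\square$$

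The next lemma is a standard deterministic step in stochastic approximation.

**Lemma 3.** *Let real sequences satisfy $x_k=x_{k-1}-\alpha_ku_k+e_k$, where $\alpha_k>0$, $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\sum e_k$ converges, and $u_k=O(1+|x_{k-1}|)$. Suppose that for each $\varepsilon>0$ there is $c>0$ such that, for all large $k$,*
$$|x_{k-1}|\ge\varepsilon\quad\Longrightarrow\quad u_k\operatorname{sgn}(x_{k-1})\ge c.$$
*Then $x_k\to0$.*

*Proof.* Put $y_k=x_k+\sum_{j>k}e_j$. Then $y_k-x_k\to0$ and $y_k=y_{k-1}-\alpha_ku_k$. Fix $\varepsilon>0$. For all large $k$, we have $|y_{k-1}-x_{k-1}|\le\varepsilon$ and $\alpha_k|u_k|\le\max(\varepsilon,|y_{k-1}|/2)$.

If $|y_{k-1}|\ge2\varepsilon$, the step moves towards zero without crossing it, and $|y_k|\le|y_{k-1}|-c\alpha_k$. If $|y_{k-1}|<2\varepsilon$, then $|y_k|<3\varepsilon$. Since $\sum\alpha_k=\infty$, the second case must occur, and from then on $|y_k|<3\varepsilon$. □

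Let $\mathcal G_k=\sigma(X_1,\ldots,X_{n_k})$.

**Lemma 4.** *Almost surely, $k^{1/5}(\tau_k-\theta)\to0$ and $b_k\to f$.*

*Proof.* Write (1.4) as
$$\tau_k=\tau_{k-1}-k^{-3/4}\{H(\tau_{k-1})-p\}+e_k.$$
The $e_k$ are martingale differences with $|e_k|\le k^{-3/4}$. Both $\sum e_k$ and $\sum k^{1/5}e_k$ converge a.s., the latter because $\sum k^{-11/10}<\infty$. Lemma 3 gives $\tau_k\to\theta$.

By (A), $H(\tau_{k-1})-p=(f+o(1))(\tau_{k-1}-\theta)$. Since $(k/(k-1))^{1/5}=1+o(k^{-3/4})$, the sequence $x_k=k^{1/5}(\tau_k-\theta)$ satisfies
$$x_k=x_{k-1}-k^{-3/4}(f+o(1))x_{k-1}+k^{1/5}e_k.$$
A second application of Lemma 3 gives $x_k\to0$.

By (1.5), $f_k$ is an average of $k$ terms. The $j$th term is bounded by $j^{1/5}$, and its conditional mean given $\mathcal G_{j-1}$ is
$$\frac{H(\tau_{j-1}+j^{-1/5})-H(\tau_{j-1}-j^{-1/5})}{2j^{-1/5}}.$$
This tends to $f$ a.s., by (A) and the relation $\tau_{j-1}-\theta=o(j^{-1/5})$. Since $\sum j^{2/5-2}<\infty$, martingale convergence and Kronecker's lemma show that the average of the centred terms tends to zero. Hence $f_k\to f$ and $b_k\to f$. □

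From now on write
$$\Delta_k=t_k-\theta,\qquad\xi_k=\xi_k(t_{k-1}),\qquad\delta_k=\delta_k(t_{k-1}),\qquad\zeta_k=s_k+\xi_k.$$
Block $k$ is independent of $\mathcal G_{k-1}$. By Lemma 2, $s_k$, $\xi_k$ and $\zeta_k$ are martingale differences bounded by $CB_k$, and
$$E(s_k^2\mid\mathcal G_{k-1})=B_k\|\phi\|^2,\qquad E(\xi_k^2\mid\mathcal G_{k-1})\le CB_k\delta_k,\qquad E(\zeta_k^2\mid\mathcal G_{k-1})\le CB_k. \tag{4.2}$$
The recursion (1.3) becomes
$$\Delta_k=\Delta_{k-1}-\frac{B_k}{n_kb_{k-1}}\{H(t_{k-1})-p\}+\frac{\zeta_k}{n_kb_{k-1}}. \tag{4.3}$$

**Lemma 5.** *Almost surely, $\Delta_k\to0$ and $\delta_k\to0$.*

*Proof.* Since $n_k\ge k$, condition (C) gives $B_k/n_k=O(k^{-3/4})$. The product $\prod_{j=2}^k(1-B_j/n_j)=n_1/n_k$ tends to zero, so $\sum B_k/n_k=\infty$. Also $\sum B_k/n_k^2\le\sum i^{-2}<\infty$. By (4.2) and Lemma 4, the series $\sum\zeta_k/(n_kb_{k-1})$ converges a.s. Lemma 3 applied to (4.3) gives $\Delta_k\to0$, and hence $\delta_k\to0$. □

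Put $b_k'=\max(b_k,f/2)$ and $M_k=\sum_{j\le k}\zeta_j/b'_{j-1}$.

**Lemma 6.** *The martingale $\bar M_k=M_k-S_{n_k}/f$ satisfies*
$$\max_{j\le k}|\bar M_j|=o_P(\sqrt{n_k}),\qquad\bar M_k=o\big(\sqrt{n_k\log\log n_k}\big)\quad\text{a.s.}$$

*Proof.* The $k$th increment of $\bar M$ is $\xi_k/b'_{k-1}+(1/b'_{k-1}-1/f)s_k$. It is bounded by $CB_k$, and its conditional variance is at most
$$CB_k\big\{\delta_k+(1/b'_{k-1}-1/f)^2\big\}.$$
The expression in braces is bounded by a constant and tends to zero a.s. The sum $\langle\bar M\rangle_k$ of the conditional variances is therefore $o(n_k)$, both a.s. and in mean. Doob's inequality gives the first assertion.

For the second, we use the inequality of Freedman (1975). If a martingale $\bar M$ starts at zero and has increments bounded by $c$, then
$$P\big(|\bar M_k|\ge x\text{ and }\langle\bar M\rangle_k\le y\text{ for some }k\big)\le2\exp\Big\{-\frac{x^2}{2(y+cx)}\Big\}.$$
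Fix $\varepsilon>0$, and apply this to the indices $k$ with $n_k\le2^l$, taking
$$c=C2^{l/4},\qquad x=\varepsilon(2^l\log l)^{1/2},\qquad y=\varepsilon^22^l/8.$$
For large $l$ we have $cx\le y$, so the probability is at most $2l^{-2}$. Almost surely, for all large $l$, the condition $\langle\bar M\rangle_k\le y$ holds at all these indices. By the Borel–Cantelli lemma, $\max_{n_k\le2^l}|\bar M_k|<\varepsilon(2^l\log l)^{1/2}$ for all large $l$, a.s. As $\varepsilon$ is arbitrary, the assertion follows. □

*Proof of Theorem 2.* (i) Define $\eta_k$ by
$$H(t_{k-1})-p=(1-\eta_k)b_{k-1}\Delta_{k-1},$$
with $\eta_k=0$ if $\Delta_{k-1}=0$. By (A) and Lemmas 4 and 5, $\eta_k\to0$ a.s. Multiplying (4.3) by $n_k$ gives
$$n_k\Delta_k=n_{k-1}\Delta_{k-1}+\eta_kB_k\Delta_{k-1}+\zeta_k/b_{k-1}.$$
Put $\rho_k=n_k\Delta_k-M_k$, and $\beta_k=B_k/n_{k-1}$ for $k\ge2$. Then $\beta_k\to0$. Almost surely, $b'_{k-1}=b_{k-1}$ for all large $k$, and for such $k$,
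$$\rho_k=(1+\eta_k\beta_k)\rho_{k-1}+\eta_k\beta_kM_{k-1}.$$

Fix $0<\varepsilon\le1/8$. Eventually $|\eta_k|\le\varepsilon$ and $\beta_k\le1$, and then
$$|1+\eta_k\beta_k|\le1+\beta_k/8\le(1+\beta_k)^{1/4}=(n_k/n_{k-1})^{1/4}.$$
For all large $k$, therefore,
$$n_k^{-1/4}|\rho_k|\le n_{k-1}^{-1/4}|\rho_{k-1}|+\varepsilon\beta_kn_k^{-1/4}|M_{k-1}|.$$
Summing, we obtain an a.s. finite random variable $C_\varepsilon$ such that, for every $k$,
$$\max_{j\le k}|\rho_j|\le n_k^{1/4}(C_\varepsilon+\varepsilon\Gamma_k),\qquad\Gamma_k=\sum_{j=2}^k\beta_jn_j^{-1/4}|M_{j-1}|. \tag{4.4}$$

By (4.2), $E|M_j|\le Cn_j^{1/2}$. Since $\beta_j\le CB_j/n_j$,
$$E\Gamma_k\le C\sum_{j\le k}B_jn_j^{-3/4}\le C\sum_{i\le n_k}i^{-3/4}\le Cn_k^{1/4}.$$
Lemma 6 and the law of the iterated logarithm for $S_n$ give $M_j=O(\sqrt{n_j\log\log n_j})$ a.s. The same summation then shows that $\Gamma_k=O(n_k^{1/4}\sqrt{\log\log n_k})$ a.s. The sequence $\Gamma_k$ does not depend on $\varepsilon$, so (4.4) implies
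$$\max_{j\le k}|\rho_j|=o_P(\sqrt{n_k}),\qquad\rho_k=o\big(\sqrt{n_k\log\log n_k}\big)\quad\text{a.s.}$$

Since $r_{n_k}=\rho_k+\bar M_k$, both bounds in (i) hold along the sequence $n_k$. For $n_k\le n<n_{k+1}$,
$$|r_n-r_{n_k}|\le B_{k+1}\big(|\Delta_k|+m/f\big)=O(n^{1/4})\quad\text{a.s.}$$
Hence they hold for all $n$. The remaining assertions of (i) follow from Theorem 1 and the central limit theorem.

(ii) The kernel is evaluated only when one of the disjoint $m$-tuples has been completed, and at most once per tuple. Thus $Q_n\le n/m$. In (S1)–(S3), each observation requires a bounded number of cell determinations, table accesses and counter updates. One summand in (S4) takes $O(m^2)$ operations, and (1.3)–(1.5) take a bounded number per block.

Let $w_k=w_k(t_{k-1})$, so that $0\le w_k\le B_k$. By Lemmas 2 and 5,
$$\sum_{j\le k}E(w_j\mid\mathcal G_{j-1})\le C\sum_{j\le k}B_j\delta_j=o(n_k)\quad\text{a.s.}$$
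The series $\sum_k\{w_k-E(w_k\mid\mathcal G_{k-1})\}/n_k$ converges a.s., because $\sum(B_k/n_k)^2<\infty$. Kronecker's lemma gives $Q_{n_k}=o(n_k)$ a.s. Since $n_{k+1}/n_k\to1$, also $Q_n=o(n)$ a.s.

(iii) The table occupies $K_k^m$ bits, and the counts occupy $O(K_k\log B_k)$ bits. Besides these and the current tuple, the computation of the score uses a bounded number of integers of size $O(B_k^m)$. The recursions (1.3)–(1.5) use a fixed number of real numbers. □

*Proof of Corollary 1.* Part (i) follows from Theorem 2(i), Donsker's theorem and the law of the iterated logarithm for $S_n$.

For (ii), note that
$$E\big(B_kW_k(t_{k-1})^2\mid\mathcal G_{k-1}\big)=B_k^{-1}E(\zeta_k^2\mid\mathcal G_{k-1})+B_k\{H(t_{k-1})-p\}^2.$$
The first term tends to $\|\phi\|^2$ a.s., by (4.2), Lemma 5 and the triangle inequality in $L^2$. The second tends to zero a.s., by (A), part (i) and $B_k=O(n_{k-1}^{1/4})$. Moreover, $B_kW_k(t_{k-1})^2\le4B_k$ and $\sum B_k^2/k^2<\infty$. Martingale convergence, Kronecker's lemma and Lemma 4 now give $\hat\sigma_n^2\to\|\phi\|^2/f^2$.

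For (iii), $\nu(d)$ is a.s. finite and at least $z/d$. The inequality that defines it holds at $\nu(d)$ and fails at $\nu(d)-1$, so (ii) gives $d^2\nu(d)\to z^2\sigma^2$ a.s. The maximal bound in Theorem 2(i) then yields $r_{\nu(d)}/\sqrt{\nu(d)}\to0$ in probability. By the central limit theorem for random sums (Anscombe, 1952), $S_{\nu(d)}/(f\sqrt{\nu(d)})$ converges in law to $N(0,\sigma^2)$. Since $d\sqrt{\nu(d)}\to z\sigma$, the coverage probability tends to $1-\alpha$. □

## 5 Proofs of Theorems 3 and 4

The first proof uses the random-sign argument of Bakhvalov (1959) for numerical integration. We apply it at infinitely many scales to obtain a single kernel.

*Proof of Theorem 3.* Increasing $q_n$ if necessary, we may assume that it is a sequence of positive integers with $q_n\to\infty$ and $q_n=o(n)$. Let $\delta=\min(p,1-p)/2$. Choose $n(1)<n(2)<\cdots$ so that, with $n=n(j)$,
$$q_n^{-1/2}+4j2^j\delta^{-1}(q_n/n)^{1/2}\le2^{-j}. \tag{5.1}$$
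Take disjoint intervals $I_j\subset(1-\delta,1]$ of lengths $\delta2^{-j}$, $j\ge1$. Cut $I_j$ into $2q_{n(j)}$ equal pieces. Toss an independent fair coin for each piece, and let $\Lambda$ be the union of the pieces that show heads. Define
$$v(z)=\max_{i\le m}z_i^m,\qquad h(z)=v(z)-2\cdot1\{v(z)\in\Lambda\}.$$
Since $v(Z)$ is uniform on $[0,1]$, the variable $h(Z)$ is uniform on $([0,1]\setminus\Lambda)\cup(\Lambda-2)$. Thus $H(t)=|\Lambda|+t$ for $0\le t\le1-\delta$, where $|\Lambda|$ is Lebesgue measure. It follows that $\theta=p-|\Lambda|\in(0,1-\delta)$. Every outcome of the coins therefore gives a kernel with the stated properties.

Fix $j$ and put $n=n(j)$. Stop the estimator, with output zero, if it requests more than $q_n$ evaluations. Condition on the sample, on the randomization of the estimator, on all coins outside $I_j$, and on the coins of the pieces of $I_j$ that contain $v(z)$ for a queried point $z$. These determine the output. At least $q_n$ coins of $I_j$ remain, and they are conditionally independent and fair.

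Conditionally, then, $\theta$ lies on a lattice of spacing $\delta2^{-j}/(2q_n)$ and has atoms of size at most $q_n^{-1/2}$. An interval of length $2j/\sqrt n$ contains at most $1+4j2^jq_n/(\delta\sqrt n)$ lattice points. By (5.1), the quantity
$$\pi_j(\Lambda)=P\big(Q_n^*\le q_n,\ \sqrt n\,|\theta_n^*-\theta|\le j\ \big|\ \Lambda\big)$$
has expectation at most $2^{-j}$. Hence $\sum_j\pi_j(\Lambda)<\infty$ for almost every $\Lambda$, and any such $\Lambda$ gives the required kernel. □

The model in Theorem 4 adds a window of observations to the time-varying finite-state machines of Cover (1969). The proof uses the fact that two of the $s+1$ distributions must share a likely state.

*Proof of Theorem 4.* Put $g_j=c_j\phi_j$ and $\mu=F_1$. As measures, $F_j\ge c\mu$ for all $j$, where $c=(s+1)^{-1/2}$.

For $j\ne j'$, the continuous function $g_j-g_{j'}$ is not constant. Indeed, it vanishes at zero. If it vanished everywhere, its limit at infinity would give $c_j=c_{j'}$, and then $F_j=F_{j'}$. Hence the law of
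$$\Sigma_{jj'}=\sum_{i=1}^s(g_j-g_{j'})(x_i)$$
under $\mu^s$ has at least $s+1$ support points. Choose $s+1$ of them, and let $4\varepsilon$ be their least mutual distance. Given any set $\mathcal S$ of at most $s$ real numbers, one of these points is at distance at least $2\varepsilon$ from $\mathcal S$. Each of their $\varepsilon$-neighbourhoods has positive probability. So there is $\kappa_0>0$ such that
$$\int\operatorname{dist}(\Sigma_{jj'},\mathcal S)^2\,d\mu^s\ge\kappa_0 \tag{5.2}$$
for all $j\ne j'$ and all such sets $\mathcal S$.

Let $\ell=s+w$, and let $a$ be a positive multiple of $\ell$ with $a+\ell\le n$. Write $E^{(j)}$ for expectation under $F_j$, and put
$$\Xi_j=\sum_{i\le n}\big(\psi_i-g_j(X_i)\big),\qquad d_j=E^{(j)}(\Xi_j\mid X_1,\ldots,X_{a+\ell})-E^{(j)}(\Xi_j\mid X_1,\ldots,X_a).$$
Set $(u,y)=(\omega_a,Y_a)$, $x=(X_{a+1},\ldots,X_{a+\ell})$ and $(u',y')=(\omega_{a+\ell},Y_{a+\ell})$. Future scores depend on the past only through the current state and window. Therefore
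$$d_j(u,y,x)=\Theta(u,y,x)-\sum_{i=1}^{\ell}g_j(x_i)+\alpha_j(u',y')-\alpha_j'(u,y).$$
Here $\alpha_j$ and $\alpha_j'$ are expected future sums, defined everywhere by integration, and $\Theta$ is the sum of the $\ell$ scores. Both $\Theta$ and $u'$ are functions of $(u,y,x)$ that do not depend on $j$, and $y'=(x_{s+1},\ldots,x_\ell)$.

For fixed $u$, $y$ and $y'$, the difference $d_{j'}-d_j$ equals $\Sigma_{jj'}$ plus a function of $u'$, which takes at most $s$ values. By (5.2),
$$\int(d_j^2+d_{j'}^2)\,\mu^\ell(dx)\ge\frac12\int(d_j-d_{j'})^2\,\mu^\ell(dx)\ge\frac{\kappa_0}2$$
for all $u$, $y$ and $j\ne j'$.

Let $p_j(u\mid y)$ be a version of the conditional law of $\omega_a$ given $Y_a=y$ under $F_j$. For each $y$ and $j$, some state has $p_j(u\mid y)\ge1/s$. There are $s+1$ indices and only $s$ states, so two indices share such a state. Consequently,
$$\sum_jE^{(j)}d_j^2\ge c^{w+\ell}\int\sum_{j,u}p_j(u\mid y)\int d_j(u,y,x)^2\,\mu^\ell(dx)\,\mu^w(dy)\ge\frac{c^{w+\ell}\kappa_0}{2s}.$$
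For each $j$, the increments $d_j$ that belong to different values of $a$ are orthogonal. Summing over $a$ gives
$$\sum_{j=1}^{s+1}\operatorname{Var}_{F_j}\Xi_j\ge\big(\lfloor n/\ell\rfloor-1\big)\frac{c^{w+\ell}\kappa_0}{2s},$$
which proves the theorem. □

## References

Anscombe, F.J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48**, 600–607.

Bakhvalov, N.S. (1959). On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskov. Univ.* **4**, 3–18.

Cassel, C.M., Särndal, C.E. and Wretman, J.H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika* **63**, 615–620.

Choudhury, J. and Serfling, R.J. (1988). Generalized order statistics, Bahadur representations, and sequential nonparametric fixed-width confidence intervals. *J. Statist. Plann. Inference* **19**, 269–282.

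Chow, Y.S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* **36**, 457–462.

Cover, T.M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* **40**, 828–835.

Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42**, 1957–1961.

Godichon-Baggioni, A. and Sallé, G. (2026). Recursive estimation of the Oja median and related simplex medians. arXiv:2611.32604.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Hodges, J.L. and Lehmann, E.L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34**, 598–611.

Holst, U. (1987). Recursive estimation of quantiles using recursive kernel density estimators. *Sequential Anal.* **6**, 219–237.

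Hössjer, O. (1997). Recursive U-quantiles. *Sequential Anal.* **16**, 119–129.

Kong, X. and Zheng, W. (2021). Design based incomplete U-statistics. *Statist. Sinica* **31**. arXiv:2008.04348.

Lee, A.J. (1990). *U-Statistics: Theory and Practice.* Marcel Dekker, New York.

Nunkesser, R. (2026). Exact online $Q_n$ estimation: exploiting sliding-window rank invariance. arXiv:2611.26852.

Rousseeuw, P.J. and Croux, C. (1993). Alternatives to the median absolute deviation. *J. Amer. Statist. Assoc.* **88**, 1273–1283.

Sen, P.K. (1968). Estimates of the regression coefficient based on Kendall's tau. *J. Amer. Statist. Assoc.* **63**, 1379–1389.

Serfling, R.J. (1984). Generalized L-, M- and R-statistics. *Ann. Statist.* **12**, 76–86.

Tierney, L. (1983). A space-efficient recursive procedure for estimating a quantile of an unknown distribution. *SIAM J. Sci. Statist. Comput.* **4**, 706–711.

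Venter, J.H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* **38**, 181–190.

Wang, X., Huo, Y., Peng, L. and Zou, C. (2026). Learning U-statistics with active inference. arXiv:2605.11638.

Xiao, W. (2017). An online algorithm for nonparametric correlations. arXiv:1712.01521.
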